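\documentclass[a4paper, reqno, 11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Cor}[Thm]{Corollary}
\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Rem}[Thm]{Remark}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Rh}{\widehat{\mathbb{R}}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title[Efficiency of holomorphic means]{A defect relation for the efficiency of holomorphic means of Cauchy random variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{62F10, 62F12, 26E60, 30C45, 32A10}
\keywords{holomorphic mean; quasi-arithmetic mean; power mean; Cauchy distribution; efficiency; unbiased estimation}

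\begin{abstract}
Complex-valued power means are unbiased estimators of the Cauchy parameter $\gamma=\mu+i\sigma$ because they are holomorphic in the observations. We ask how efficient a mean with this property can be when $\gamma$ is unknown. We describe the optimal asymptotic variances of all holomorphic means on the upper half-plane. Such means can be fully efficient along a whole hyperbolic geodesic, but never at three points which do not lie on one geodesic. The upper limits $e^*(\xi)$ of the efficiency at boundary points satisfy
\[ \sum_{\xi\in\RR\cup\{\infty\}}\left(1-\sqrt{1-e^*(\xi)}\right)\le 2, \]
and every function allowed by this inequality occurs. For quasi-arithmetic means we compute $e^*$ exactly; it is positive at no more than three points. We also show that the least variance of an arbitrary unbiased estimator of $\gamma$ from $n\ge3$ observations is $4\sigma^2/(n-2)$, and that the locally best estimator is a holomorphic mean.
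\end{abstract}

\maketitle

\section{Introduction}

The location $\mu$ and the scale $\sigma$ of a Cauchy distribution are conveniently combined into a point $\gamma=\mu+i\sigma$ of the upper half-plane $\HH$ (\cite{Letac,McCullagh}). Akaoka, Okamura and Otobe \cite{AOO1,AOO2} found that $\gamma$ can be estimated without bias by a quasi-arithmetic mean
\[ M_n^f=f^{-1}\left(\frac1n\sum_{j=1}^n f(X_j)\right) \]
with a complex-valued generator, such as $f(x)=\log(x+\alpha)$ or $f(x)=(x+\alpha)^p$, $-1\le p<0$, where $\alpha\in\HH$. The reason is the Cauchy integral formula. These means are holomorphic maps from $\HH^n$ to $\HH$, so their expectations are their values at $(\gamma,\dots,\gamma)$. The same reason applies to every integrable symmetric holomorphic map $M:\HH^n\to\HH$ with $M(z,\dots,z)=z$. We call symmetric holomorphic maps with this diagonal property {\it holomorphic means}.

The means of \cite{AOO1,AOO2} work well only in a part of the parameter space. The mean with $p=-1$ reaches the Cram\'er--Rao bound at the single point $\gamma=-\overline\alpha$, and its efficiency tends to zero far from that point. The geometric mean has efficiency $8/\pi^2$ on the imaginary axis, and its efficiency tends to zero far from the axis. Could a better generator, or a holomorphic mean of a different form, avoid this loss? If not, {\it on which sets of parameters can a holomorphic mean remain efficient, and how efficient can it be there?} To our knowledge these questions have not been considered. In this paper we answer them.

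Our first contribution is a description of the optimal asymptotic variances (Theorem \ref{thm:structure}). To first order, every holomorphic mean is at best a harmonic mean whose shift $\alpha$ depends holomorphically on the observation and on the parameter. Conversely, each such shift is realized. It follows that the efficiency $e(\gamma)$ can equal $1$ throughout a set if and only if the set lies on a hyperbolic geodesic (Theorem \ref{thm:geodesic}), and that the power mean with $p=-1$ is minimax on hyperbolic discs (Theorem \ref{thm:disc}).

Our second contribution, which is the main result, concerns the boundary $\Rh=\RR\cup\{\infty\}$ of the parameter space. Let $e^*(\xi)=\limsup_{\gamma\to\xi}e(\gamma)$. We prove that
\begin{equation}\label{eq:defect}
\sum_{\xi\in\Rh}\left(1-\sqrt{1-e^*(\xi)}\right)\le 2,
\end{equation}
and that there is no other restriction on $e^*$ (Theorem \ref{thm:defect}). We call \eqref{eq:defect} a {\it defect relation} because of its formal resemblance to Nevanlinna's. In particular, the efficiency tends to zero at all but countably many boundary points, and the best efficiency which can be kept at $N\ge2$ of them is $4(N-1)/N^2$. We also determine all sets on which the efficiency can be bounded away from zero (Theorem \ref{thm:sets}).

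Quasi-arithmetic means are much more restricted. Near a boundary point each of them behaves like a power mean, and this gives an exact formula for $e^*$ (Theorem \ref{thm:qam}). The best efficiencies which can be kept simultaneously at $N$ given boundary points are as follows.
\[
\begin{array}{l|c|c|c|c}
 & N=2 & N=3 & N=4 & N\ge5\\ \hline
\text{holomorphic means} & 1 & 8/9 & 3/4 & 4(N-1)/N^2\\
\text{quasi-arithmetic means} & 8/\pi^2 & 4/9 & 0 & 0
\end{array}
\]

The paper is arranged as follows. Section \ref{sec:bkgd} explains the idea and reviews earlier work. Section \ref{sec:var} fixes the notation and treats the asymptotic variances. Efficiency in the interior and at the boundary is studied in Sections \ref{sec:int} and \ref{sec:bdry}. The remaining two sections are applications. Section \ref{sec:qam} deals with quasi-arithmetic means. In Section \ref{sec:finite} we replace the Cram\'er--Rao bound $4\sigma^2/n$ used in \cite{AOO1,AOO2} with the sharp bound $4\sigma^2/(n-2)$, which holds for all unbiased estimators and is attained only by a holomorphic mean.

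\section{Background}\label{sec:bkgd}

\subsection{Motivations}

The power mean with $p=-1$ and shift $\alpha\in\HH$ is
\[ C_n^{(\alpha)}=\left(\frac1n\sum_{j=1}^n\frac1{X_j+\alpha}\right)^{-1}-\alpha . \]
It is the solution $w\in\HH$ of
\begin{equation}\label{eq:estimating}
\sum_{j=1}^n (X_j-w)\,\frac{w+\alpha}{X_j+\alpha}=0 .
\end{equation}
The best shift is $\alpha=-\overline\gamma$, which is unknown. If we put $\alpha=-\overline w$ in \eqref{eq:estimating}, we obtain the likelihood equation (cf.\ \cite{OO}), but we lose holomorphy. A holomorphic mean may only use a shift which is holomorphic in $w$. The problem is therefore to imitate the reflection $w\mapsto-\overline w$ by a holomorphic self-map of $\HH$.

On the imaginary axis this can be done exactly, by $\alpha=w$. Near a boundary point $\xi$ it can be done approximately, provided that a certain probability measure attached to $\alpha$ has an atom at $\xi$. We will see that an atom of mass $m$ allows an efficiency of at most $4m(1-m)$. Since the total mass is one, we arrive at \eqref{eq:defect}. In general the shift depends on the observation as well, as it already does for the geometric mean. A part of the work is to show that this extra freedom does not improve the constants.

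\subsection{Related works}

\subsubsection{Estimation for the Cauchy distribution}

The closest works are \cite{AOO1,AOO2}. They prove unbiasedness and compute the asymptotic variances for the generators mentioned above, and \cite[Proposition 7.4]{AOO2} compares different powers $p$ for a fixed shift. They give no lower bound other than the Cram\'er--Rao bound. One-step corrections of these means are studied in \cite{AOO3}. McCullagh \cite{McCullagh} showed by M\"obius equivariance that the maximum likelihood estimator is unbiased. Both of these estimators involve the likelihood equation, and hence complex conjugation. Section \ref{sec:finite} follows the classical approach to locally best unbiased estimators of Bhattacharyya \cite{Bha} and Barankin \cite{Barankin}.

\subsubsection{Holomorphic means}

Analytic means go back to Aumann \cite{Aumann}. Okamura \cite{Okamura} recently studied a functional equation for holomorphic generators with convex image. Real means defined by equations like \eqref{eq:estimating} are the deviation means of Dar\'oczy \cite{Daroczy}.

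Agler and McCarthy \cite[p.~189]{AM} parametrized the holomorphic maps from the bidisc to the disc which are the identity on the diagonal. Lemma \ref{lem:shift} below is essentially a form of their result, and we claim no novelty for it. We include a direct proof, which starts from the inequality underlying the Berkson--Porta formula \cite{BP}. Gekhtman \cite{Gekhtman} proved that most translates of a holomorphic mean are close to the arithmetic mean. His theorem points in the same direction as our result for the location model in Remark \ref{rem:star}, but it is not concerned with variances. The homogeneous rescaling limits in Section \ref{sec:bdry} are of the kind studied by Agler, McCarthy and Young \cite{AMY}. Sums over boundary points also occur in the inequalities of Cowen and Pommerenke \cite{CP} for angular derivatives.

\section{Variance asymptotics}\label{sec:var}

Let $\DD$ be the open unit disc. We always write $\sigma=\im\gamma$, and we let
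\[ \kappa_\gamma(z):=\frac{z-\gamma}{z-\overline\gamma},\qquad \kappa:=\kappa_i . \]
Let $d$ be the hyperbolic distance given by $|dz|/\im z$, so that
\begin{equation}\label{eq:cosh}
1-|\kappa_\gamma(z)|^2=\frac{4\sigma\im z}{|z-\overline\gamma|^2}=\cosh^{-2}\frac{d(z,\gamma)}2 .
\end{equation}
By the Schwarz--Pick lemma, every holomorphic $g:\HH\to\HH$ satisfies
\begin{equation}\label{eq:harnack}
|g(z)|\le \exp(d(z,w))\,|g(w)| .
\end{equation}

Under $P_\gamma$, the variables $X_1,X_2,\dots$ are independent with density $\sigma/(\pi|x-\gamma|^2)$. Then $\kappa_\gamma(X_1)$ is uniform on the unit circle. The ratio of two such densities is bounded, so integrability does not depend on $\gamma$. We let $\Var_\gamma(Y):=E_\gamma[|Y-E_\gamma[Y]|^2]$.

For a holomorphic function $g=\sum_{l\ge0}a_l\kappa_\gamma^l$ on $\HH$, let $\|g\|_\gamma^2:=\sum_l|a_l|^2$. This is finite if and only if $g\circ\kappa^{-1}$ is in the Hardy space $H^2(\DD)$, and then it equals $E_\gamma[|g(X_1)|^2]$. It is lower semicontinuous in $(g,\gamma)$ with respect to locally uniform convergence, because each $a_l$ is continuous. See \cite{Duren,Rudin} for standard facts on Hardy spaces and boundary values.

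\begin{Def}
A {\it holomorphic mean} of order $n\ge2$ is a symmetric holomorphic map $M:\HH^n\to\HH$ such that $M(z,\dots,z)=z$ for every $z\in\HH$. It has finite boundary values almost everywhere on $\RR^n$, and we also write $M$ for the random variable $M(X_1,\dots,X_n)$. The {\it efficiency} of a sequence $(M_n)_n$ of holomorphic means, where $M_n$ has order $n$, is
\[ e(\gamma):=\frac{4\sigma^2}{\limsup_{n\to\infty} nE_\gamma\left[|M_n-\gamma|^2\right]} . \]
\end{Def}

Here $4\sigma^2/n$ is the Cram\'er--Rao bound. Every integrable holomorphic mean is unbiased by Lemma \ref{lem:poisson} below, so the mean square error is the variance whenever it is finite.

\begin{Def}
A {\it shift} is a holomorphic map $\alpha:\HH\times\HH\to\HH$, or a constant in $\Rh$. In the latter case it is called {\it degenerate}. We let
\[ \psi_\alpha(z,w):=(z-w)\frac{w+\alpha(z,w)}{z+\alpha(z,w)},\qquad
V_\alpha(\gamma):=\|\psi_\alpha(\cdot,\gamma)\|_\gamma^2,\qquad
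e_\alpha(\gamma):=\frac{4\sigma^2}{V_\alpha(\gamma)}, \]
where $\psi_\infty(z,w):=z-w$.
\end{Def}

\begin{Thm}[optimal variances]\label{thm:structure}
(i) For every holomorphic mean $M$ of order $n$, there is a shift $\alpha$ such that $nE_\gamma[|M-\gamma|^2]\ge V_\alpha(\gamma)$ for every $\gamma\in\HH$.\\
(ii) For every sequence of holomorphic means, there is a shift $\alpha$ such that $e\le e_\alpha$ on $\HH$.\\
(iii) For every shift $\alpha$, there is a sequence $(M_n)_n$ of holomorphic means, square integrable and unbiased for $n\ge5$, such that
\[ \lim_{n\to\infty}n\Var_\gamma(M_n)=V_\alpha(\gamma)\quad\text{for every }\gamma\in\HH . \]
\end{Thm}

By (i), the upper bounds for $e$ in Sections \ref{sec:int} and \ref{sec:bdry} also hold for the efficiency $4\sigma^2/(nE_\gamma[|M-\gamma|^2])$ at each fixed sample size.

Before the proof, we record how shifts transform. Every M\"obius transformation $\tau$ satisfies
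\begin{equation}\label{eq:mobius}
\frac{\tau'(w)}{\tau(w)-\tau(x)}=\frac1{w-x}+\frac{\tau''(w)}{2\tau'(w)} .
\end{equation}
We apply this to the two terms of $1/\psi_\alpha=1/(w+\alpha)-1/(w-z)$. If $\tau$ is an automorphism of $\HH$, then $\alpha^\tau(\tau(z),\tau(w)):=-\tau(-\alpha(z,w))$ defines a shift, and
\begin{equation}\label{eq:invariance}
\psi_{\alpha^\tau}(\tau(z),\tau(w))=\tau'(w)\psi_\alpha(z,w),\qquad e_{\alpha^\tau}(\tau(\gamma))=e_\alpha(\gamma).
\end{equation}
If instead $\tau=\kappa$, and we let $u=\kappa(z)$, $v=\kappa(w)$ and $s(u,v)=\kappa(\alpha(z,w))$, then $\kappa(-\alpha)=1/s$ and
\begin{equation}\label{eq:disc}
\kappa'(w)\psi_\alpha(z,w)=\varphi_s(u,v):=(u-v)\frac{1-vs(u,v)}{1-us(u,v)} .
\end{equation}
As $\alpha$ runs over the shifts, $s$ runs over all holomorphic maps $\DD^2\to\overline\DD$. By Montel's theorem the set of shifts is compact for locally uniform convergence of $s$, and $V_\alpha(\gamma)$ is lower semicontinuous in $(\alpha,\gamma)$. If $\alpha$ is degenerate, then $\varphi_s(\cdot,v)$ has a pole on the circle, and $e_\alpha\equiv0$.

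\begin{Lem}\label{lem:poisson}
Let $n\ge1$ and let $F:\HH^n\to\HH$ be holomorphic. If $F(X_1,\dots,X_n)$ is integrable, then $F$ is the Poisson integral of its boundary values.
\end{Lem}

\begin{proof}
For $\eta>0$, the function $F_\eta:=F/(1-i\eta F)$ is holomorphic and $|F_\eta|\le\min\{|F|,1/\eta\}$. The assertion holds for the bounded function $F_\eta$. We let $\eta\to+0$ and use the dominated convergence theorem.
\end{proof}

\begin{Lem}[cf.\ {\cite{AM}}]\label{lem:shift}
Let $M$ be a holomorphic mean of order $n$, and let $\psi_M(z,w):=n\left(M(z,w,\dots,w)-w\right)$. Then $\psi_M=\psi_\alpha$ for some shift $\alpha$.
\end{Lem}

\begin{proof}
Let $\varphi(u,v):=\kappa'(w)\psi_M(z,w)$, where $u=\kappa(z)$ and $v=\kappa(w)$. By symmetry, each first partial derivative of $M$ equals $1/n$ on the diagonal. Hence
\[ \varphi=(u-v)q,\qquad q=1+(u-v)h \]
for a holomorphic function $h$ on $\DD^2$.

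The map $w\mapsto M(z,w,\dots,w)$ fixes $z$. Therefore $M(z,w,\dots,w)$ lies in the closed hyperbolic disc with center $z$ and radius $d(z,w)$. This is a Euclidean disc, so $d(z,w+t\psi_M(z,w))\le d(z,w)$ for $0\le t\le1/n$. By differentiating at $t=0$, we obtain for $u\ne v$ that
\[ \re\frac{(1-|u|^2)\varphi(u,v)}{(v-u)(1-\overline uv)}\le0,\quad\text{that is,}\quad \re\left((1-u\overline v)q(u,v)\right)\ge0 . \]

Fix $\zeta\ne1$ with $|\zeta|=1$. The harmonic function $u\mapsto\re\left((1-r^2\overline\zeta)q(u,\zeta u)\right)$ is non-negative on $|u|=r$, and hence on $|u|\le r$. By letting $r\to1$,
\[ 0\le\re\left((1-\overline\zeta)q(u,\zeta u)\right)=|1-\zeta|^2\left(\frac12+\re\left(uh(u,\zeta u)\right)\right),\quad u\in\DD . \]
By continuity, $\re(uh)\ge-1/2$ on every torus $|u|=|v|=r$. By the minimum principle in each variable, this holds on $\DD^2$. Thus $|uh/(1+uh)|\le1$, and the Schwarz lemma in $u$ shows that $s:=h/(1+uh)$ satisfies $|s|\le1$. Since $q=(1-vs)/(1-us)$, the assertion follows from \eqref{eq:disc}.
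\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:structure} (i) and (ii)]
Let $\alpha$ be given by Lemma \ref{lem:shift}. We can assume that $M\in L^2$. Let $g(x):=E_\gamma[M\mid X_1=x]-\gamma$. By Lemma \ref{lem:poisson} and Fubini's theorem, the Poisson integral of $ng$ is $\psi_\alpha(\cdot,\gamma)$. Hence $E_\gamma[g(X_1)]=0$ and $n^2E_\gamma[|g(X_1)|^2]=V_\alpha(\gamma)$. As in Hoeffding \cite{Hoeffding}, the variable $M-\gamma-\sum_jg(X_j)$ is orthogonal to every $g(X_j)$. Therefore $E_\gamma[|M-\gamma|^2]\ge nE_\gamma[|g(X_1)|^2]$, which is (i).

For (ii), we take a convergent subsequence of the shifts given by (i), and use the lower semicontinuity of $V_\alpha(\gamma)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:structure} (iii)]
In the first two steps we assume that $s$ is holomorphic near $\overline\DD^2$ and that $|s|\le r<1$ on $\overline\DD^2$. Then $\varphi:=\varphi_s$ is holomorphic near $\overline\DD\times\{|v|\le R\}$ for some $R>1$.

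{\it Step 1: construction.} Let $|u|\le1$ and $|v|=1$. Put $s_0=s(u,v)$, and consider the automorphism $b(x)=(x-\overline{s_0})/(1-s_0x)$ of $\DD$. We have
\[ \varphi(u,v)=\frac{b(u)-b(v)}{b'(v)},\qquad vb'(v)=|b'(v)|\,b(v), \]
and $|b(u)-b(v)|^2=|b'(u)||b'(v)||u-v|^2$. Since $\re(1-y)\ge|1-y|^2/2$ for $|y|\le1$,
\begin{equation}\label{eq:inward}
-\re\frac{\varphi(u,v)}{v}=\frac{\re\left(1-b(u)/b(v)\right)}{|b'(v)|}\ge\frac{|b'(u)|}2|u-v|^2\ge c|u-v|^2,
\end{equation}
where $c:=(1-r)/(2(1+r))$.

Let $u_1,\dots,u_n\in\overline\DD$, not all equal to one point of the circle, and let $\Phi_n(v):=\frac1n\sum_j\varphi(u_j,v)$. By \eqref{eq:inward} and the argument principle, $\Phi_n$ has exactly one zero $T_n$ in $\DD$, and it is simple. By the implicit function theorem, $T_n$ is continuous in $(u_1,\dots,u_n)$ and holomorphic on $\DD^n$. It is symmetric, and $T_n(u,\dots,u)=u$ for $u\in\DD$. Thus
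\[ M_n(z_1,\dots,z_n):=\kappa^{-1}\left(T_n(\kappa(z_1),\dots,\kappa(z_n))\right) \]
is a holomorphic mean.

{\it Step 2: the variance.} We now substitute $U_j:=\kappa(X_j)$ for $u_j$. All constants in this step are locally uniform in $\gamma$. Let $L:=\max_{\overline\DD^2}|\partial_v\varphi|$. By \eqref{eq:inward} with $v=1$,
\[ L|1-T_n|\ge|\Phi_n(1)|\ge\frac cn\sum_{j=1}^n|1-U_j|^2\ge c\prod_{j=1}^n|1-U_j|^{2/n} . \]
(The last inequality is used for the same purpose in \cite{AOO1,AOO2}.) Since $\kappa^{-1}(v)=i(1+v)/(1-v)$, this shows that $M_n\in L^2$ for $n\ge5$. By Jensen's inequality it also gives
\begin{equation}\label{eq:fourth}
E_\gamma\left[|1-T_n|^{-4}\right]\le(L/c)^4E_\gamma\left[|1-U_1|^{-1/2}\right]^{16}<+\infty,\quad n\ge16 .
\end{equation}

Let $v_0:=\kappa(\gamma)$ and $D_n(v):=\Phi_n(v)-\varphi(v_0,v)$. For $|v|\le R$, this is an average of i.i.d.\ centered and uniformly bounded variables. Let $\Delta_n:=\max_{|v|\le1}\left(|D_n(v)|+|D_n'(v)|\right)$. By the Cauchy integral formula on $|v|=R$ and Minkowski's inequality,
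\begin{equation}\label{eq:delta}
E_\gamma\left[\Delta_n^8\right]=O(n^{-4}) .
\end{equation}
On $\overline\DD$ we have $|\varphi(v_0,v)|\ge2c|v-v_0|$ and $\varphi(v_0,v)=-(v-v_0)+O(|v-v_0|^2)$. Since $\varphi(v_0,T_n)=-D_n(T_n)$, we first obtain $T_n-v_0=O(\Delta_n)$, and then $T_n-v_0=\Phi_n(v_0)+O(\Delta_n^2)$. Furthermore,
\[ M_n-\gamma=\frac{T_n-v_0}{\kappa'(\gamma)}+\frac{2i(T_n-v_0)^2}{(1-v_0)^2(1-T_n)} . \]
Hence, by \eqref{eq:disc},
\[ M_n-\gamma=\frac1n\sum_{j=1}^n\psi_\alpha(X_j,\gamma)+O\left(\frac{\Delta_n^2}{|1-T_n|}\right). \]
By \eqref{eq:fourth}, \eqref{eq:delta} and the Cauchy--Schwarz inequality, the $L^2$ norm of the remainder is $O(1/n)$. Therefore $n\Var_\gamma(M_n)\to V_\alpha(\gamma)$ locally uniformly in $\gamma$.

{\it Step 3: general shifts.} For general $s$ and $0<r<1$, let $s_r(u,v):=rs(ru,rv)$, and let $\alpha_r$ be the corresponding shift. Steps 1 and 2 apply to $s_r$, and $\varphi_{s_r}(u,v)=\varphi_s(ru,rv)/r$. We claim that $V_{\alpha_r}(\gamma)\to V_\alpha(\gamma)$ as $r\to1$. If $V_\alpha(\gamma)=+\infty$, this follows from lower semicontinuity.

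Assume that $V_\alpha(\gamma)<+\infty$. Let $k:=1/(1-us)$, which has positive real part. Since $\varphi_s=(u-v)(1-vs)k$, we have $k(\cdot,v_0)\in H^2(\DD)$. By \eqref{eq:harnack}, applied to $ik$ in the second variable,
\[ |\varphi_s(r\zeta,rv_0)|\le4|k(r\zeta,rv_0)|\le4\exp(d(i,\gamma))\sup_{0<t<1}|k(t\zeta,v_0)|,\quad|\zeta|=1 . \]
The right-hand side is square integrable by the Hardy--Littlewood maximal theorem. Moreover $s(r\zeta,rv_0)-s(r\zeta,v_0)\to0$ uniformly, and $k(r\zeta,v_0)$ has a finite limit for almost every $\zeta$. Hence $\varphi_s(r\zeta,rv_0)$ converges almost everywhere to the boundary value of $\varphi_s(\cdot,v_0)$. The claim follows by dominated convergence.

Finally, let $r_j\to1$, and let $M_n^{(j)}$ be the means constructed from $s_{r_j}$. Choose $n_1<n_2<\cdots$ such that
\[ \left|n\Var_\gamma\left(M^{(j)}_n\right)-V_{\alpha_{r_j}}(\gamma)\right|\le\frac1j\quad\text{if } n\ge n_j\text{ and }d(i,\gamma)\le j . \]
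It suffices to let $M_n:=M_n^{(j)}$ for $n_j\le n<n_{j+1}$, and $M_n:=M_n^{(1)}$ for $n<n_1$.
\end{proof}

\section{Efficiency in the interior}\label{sec:int}

We recall that the geodesics of $\HH$ are the vertical half-lines and the half-circles centered on $\RR$.

\begin{Thm}[full efficiency]\label{thm:geodesic}
Let $\Gamma$ be a geodesic.\\
(i) If a sequence of holomorphic means has efficiency $1$ at two distinct points of $\Gamma$, then
\[ e(\gamma)\le\cosh^{-2}d(\gamma,\Gamma),\quad\gamma\in\HH . \]
In particular, $e<1$ outside $\Gamma$.\\
(ii) There is a sequence of holomorphic means for which equality holds at every $\gamma$. In particular, $e=1$ on $\Gamma$.
\end{Thm}

\begin{Thm}[minimax property of $p=-1$]\label{thm:disc}
Let $\gamma_0\in\HH$ and $R>0$. Every sequence of holomorphic means satisfies
\[ \inf_{d(\gamma,\gamma_0)\le R}e(\gamma)\le\cosh^{-2}(R/2) . \]
Equality holds for $\bigl(C_n^{(\alpha)}\bigr)_n$ with $\alpha=-\overline{\gamma_0}$.
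\end{Thm}

We prepare a lemma, which is also used in the next section.

\begin{Lem}\label{lem:basic}
Let $\alpha$ be a non-degenerate shift.\\
(i) We have $e_\alpha(\gamma)\le1$, with equality if and only if $\alpha(z,\gamma)=-\overline\gamma$ for every $z$.\\
(ii) If $\alpha(z,\gamma)=a$ for every $z$, then
\[ e_\alpha(\gamma)=\frac{4\sigma\im a}{|\gamma+a|^2}=1-\left|\frac{a+\overline\gamma}{a+\gamma}\right|^2 . \]
(iii) For every $z,\gamma\in\HH$,
\begin{equation}\label{eq:point}
\frac1{e_\alpha(\gamma)}\ge\frac{\im z}{\sigma}\left|\frac{\gamma+\alpha(z,\gamma)}{z+\alpha(z,\gamma)}\right|^2 .
\end{equation}
\end{Lem}

\begin{proof}
(i) By \eqref{eq:invariance} we can assume that $\gamma=i$. By \eqref{eq:disc}, $1/e_\alpha(i)$ is the squared $H^2$ norm of $1/(1-us(u,0))$. This function has constant term $1$, and it is constant only if $s(\cdot,0)=0$.

(ii) In this case $V_\alpha(\gamma)=\frac\sigma\pi\int_\RR\frac{|\gamma+a|^2}{|x+a|^2}dx=\sigma|\gamma+a|^2/\im a$.

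(iii) Since $\psi_\alpha(\gamma,\gamma)=0$, the Cauchy--Schwarz inequality and \eqref{eq:cosh} give
\[ |\psi_\alpha(z,\gamma)|^2\le V_\alpha(\gamma)\sum_{l\ge1}|\kappa_\gamma(z)|^{2l}=V_\alpha(\gamma)\frac{|z-\gamma|^2}{4\sigma\im z},\quad z\ne\gamma . \]
The case $z=\gamma$ follows from (i).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:geodesic}]
By Theorem \ref{thm:structure}, it suffices to consider $e_\alpha$ instead of $e$. By \eqref{eq:invariance}, we can then assume that $\Gamma$ is the imaginary axis. If $e_\alpha=1$ at two points of $\Gamma$, then by Lemma \ref{lem:basic} (i), each self-map $\alpha(z,\cdot)$ of $\HH$ fixes both of them. Hence $\alpha(z,w)=w$. For this shift, Lemma \ref{lem:basic} (ii) gives $e_\alpha(\gamma)=\sigma^2/|\gamma|^2=\cosh^{-2}d(\gamma,\Gamma)$. This proves both assertions.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:disc}]
For the upper bound, it again suffices to consider $e_\alpha$ with $\alpha$ non-degenerate, and $\gamma_0=i$. The function
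\[ Q(w):=\frac{2i}{w+i}\cdot\frac{w+\alpha(i,w)}{i+\alpha(i,w)} \]
is holomorphic and $Q(i)=1$. Hence $|Q(\gamma)|\ge1$ for some $\gamma$ with $d(\gamma,i)=R$. At this point, \eqref{eq:point} with $z=i$ gives $1/e_\alpha(\gamma)\ge|\gamma+i|^2/(4\sigma)=\cosh^2(R/2)$.

By \cite[Theorem 3.1]{AOO1}, the efficiency of $(C_n^{(\alpha)})_n$ is $e_\alpha$ for the constant shift $\alpha$. For $\alpha=-\overline{\gamma_0}$, it equals $\cosh^{-2}(d(\gamma,\gamma_0)/2)$ by Lemma \ref{lem:basic} (ii) and \eqref{eq:cosh}.
\end{proof}

\section{Efficiency at the boundary}\label{sec:bdry}

For $\xi\in\Rh$, we let $e^*(\xi):=\limsup_{\gamma\to\xi}e(\gamma)$, with no restriction on the way $\gamma\in\HH$ approaches $\xi$. We define $e_\alpha^*$ in the same way. The following is our main result.

\begin{Thm}[defect relation]\label{thm:defect}
(i) Every sequence of holomorphic means satisfies
\[ \sum_{\xi\in\Rh}\left(1-\sqrt{1-e^*(\xi)}\right)\le2 . \]
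(ii) Conversely, let $\varepsilon:\Rh\to[0,1]$ satisfy $\sum_\xi\bigl(1-\sqrt{1-\varepsilon(\xi)}\bigr)\le2$. Then there is a sequence of holomorphic means such that $e^*(\xi)=\varepsilon(\xi)$ for every $\xi\in\Rh$.
\end{Thm}

The next assertion is an immediate consequence.

\begin{Cor}\label{cor:N}
Let $N\ge2$ and let $\xi_1,\dots,\xi_N\in\Rh$ be distinct. The maximum of $\min_je^*(\xi_j)$ over all sequences of holomorphic means is $4(N-1)/N^2$.
\end{Cor}

\begin{Thm}[uniformly positive efficiency]\label{thm:sets}
Let $\Theta\subset\HH$ be non-empty. There is a sequence of holomorphic means with $\inf_\Theta e>0$ if and only if $\Theta$ lies within a bounded hyperbolic distance of a finite union of geodesic rays.
\end{Thm}

The proofs use two standard consequences of the Nevanlinna representation of a holomorphic function $G$ on $\HH$ with $\im G\le0$ (see \cite[Chapter II]{Donoghue}).
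\begin{itemize}
\item[(a)] If $|G(w)|\le1/\im w$ on $\HH$, then $G(w)=\int_\RR(w-x)^{-1}\nu(dx)$ for a unique positive measure $\nu$, and $\nu(\RR)\le1$.
\item[(b)] There is a constant $m\ge0$ such that $\lambda G(\lambda w)\to m/w$ locally uniformly as $\lambda\to+0$. In case (a), $m=\nu(\{0\})$.
\end{itemize}
By (a), each shift $\alpha$ determines a probability measure $\nu_\alpha$ on $\Rh$ by
\begin{equation}\label{eq:nu}
\frac1{w+\alpha(w,w)}=\int_{\Rh}\frac{\nu_\alpha(dx)}{w-x},\quad w\in\HH .
\end{equation}
Here the missing mass is placed at $\infty$, where the integrand is zero. By \eqref{eq:mobius}, $\nu_{\alpha^\tau}$ is the image of $\nu_\alpha$ under $\tau$.

\begin{Prop}\label{prop:atom}
Let $\alpha$ be a shift, $\xi\in\Rh$ and $m:=\nu_\alpha(\{\xi\})$. Assume that $\gamma_k\to\xi$ and $e_\alpha(\gamma_k)\to\varepsilon>0$. Then $(\gamma_k)_k$ stays within a bounded distance of a geodesic ray ending at $\xi$, and
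\[ \varepsilon\le4m(1-m) . \]
\end{Prop}

\begin{proof}
The shift is non-degenerate, and we can assume that $\xi=0$.

We first show that
\begin{equation}\label{eq:rough}
\frac{e_\alpha(\gamma)^2}{16}\le\int_\RR\frac{\sigma}{|\gamma-x|}\,\nu_\alpha(dx),\quad\gamma\in\HH .
\end{equation}
We can assume that $e_\alpha(\gamma)>0$. Let $t:=4/e_\alpha(\gamma)-1$, $z:=\gamma+it\sigma$, and $g:=\gamma+\alpha(\cdot,\gamma)$. Then \eqref{eq:point} reads $|g(z)+it\sigma|\ge2|g(z)|$, so $|g(z)|\le t\sigma$. By \eqref{eq:harnack}, $|g(\gamma)|\le(1+t)t\sigma\le16\sigma/e_\alpha(\gamma)^2$. Now \eqref{eq:rough} follows from \eqref{eq:nu}.

By the dominated convergence theorem, the right-hand side of \eqref{eq:rough} at $\gamma_k$ is $m\im\gamma_k/|\gamma_k|+o(1)$. Hence $m>0$, and $\im\gamma_k/|\gamma_k|$ is bounded away from zero. This is the first assertion.

We next rescale. Let $\lambda_k:=|\gamma_k|$ and $\alpha_k(z,w):=\alpha(\lambda_kz,\lambda_kw)/\lambda_k$. By passing to a subsequence, we can assume that $\gamma_k/\lambda_k\to\omega\in\HH$ and that $\alpha_k$ converges to a shift $\beta$. By \eqref{eq:invariance} and the lower semicontinuity of $V$, we have $e_\beta(\omega)\ge\varepsilon$. In particular $\beta$ is non-degenerate.

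For $c>0$, we apply (b) to $G(w)=1/\alpha(cw,w)$, and obtain a number $A(c)>0$ such that
\[ \beta(cw,w)=A(c)\,w,\quad w\in\HH . \]
By applying (b) to \eqref{eq:nu}, we see that $a:=A(1)$ satisfies $m=1/(1+a)$. The function $A$ is non-decreasing. Indeed, let $0<c'\le c$ and $t:=c/c'$. By \eqref{eq:harnack} in the second variable,
\[ tA(c')=|\beta(ic,it)|\le t\,|\beta(ic,i)|=tA(c) . \]
It follows that $(a-1)(A(a)-a)=(a-1)(A(a)-A(1))\ge0$, and hence
\[ \frac{1+A(a)}{a+A(a)}-\frac{1+a}{2a}=\frac{(a-1)(A(a)-a)}{2a(a+A(a))}\ge0 . \]
Finally we use \eqref{eq:point} for $\beta$, with $\gamma=\omega$ and $z=a\omega$. We obtain
\[ \frac1\varepsilon\ge a\left(\frac{1+A(a)}{a+A(a)}\right)^2\ge\frac{(1+a)^2}{4a}=\frac1{4m(1-m)} . \qedhere \]
\end{proof}

This bound is attained at all boundary points at once by shifts which do not depend on $z$.

\begin{Prop}\label{prop:extremal}
Let $\nu$ be a probability measure on $\Rh$ which is not a point mass. Let $G(w):=\int(w-x)^{-1}\nu(dx)$ and $\alpha(z,w):=1/G(w)-w$. Then $\alpha$ is a non-degenerate shift,
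\begin{equation}\label{eq:enu}
e_\alpha(\gamma)=1-\left|\int_{\Rh}\kappa_\gamma\,d\nu\right|^2,\quad\gamma\in\HH,
\end{equation}
and $e_\alpha^*(\xi)=4\nu(\{\xi\})(1-\nu(\{\xi\}))$ for every $\xi\in\Rh$.
\end{Prop}

\begin{proof}
We have $\im G<0$, so $a:=1/G(\gamma)-\gamma$ is finite. Since $\overline{\kappa_\gamma(x)}=1-2i\sigma/(\gamma-x)$ on $\Rh$,
\[ \int\overline{\kappa_\gamma}\,d\nu=1-2i\sigma G(\gamma)=\frac{a+\overline\gamma}{a+\gamma} . \]
The left-hand side has modulus less than $1$, which means that $a\in\HH$. Now \eqref{eq:enu} follows from Lemma \ref{lem:basic} (ii).

Let $m:=\nu(\{\xi\})$, and let $\gamma\to\xi$ along a vertical line. If $\xi\in\RR$, then $\kappa_\gamma(\xi)=-1$ and $\kappa_\gamma(x)\to1$ for $x\ne\xi$. If $\xi=\infty$, the signs are reversed. In both cases $e_\alpha(\gamma)\to1-(1-2m)^2=4m(1-m)$. Since $\nu_\alpha=\nu$, Proposition \ref{prop:atom} gives the matching upper bound.
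\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:defect}]
(i) Take $\alpha$ with $e\le e_\alpha$, and let $m_\xi:=\nu_\alpha(\{\xi\})$. By Proposition \ref{prop:atom},
\[ 1-\sqrt{1-e^*(\xi)}\le1-|1-2m_\xi|\le2m_\xi . \]
We sum this over $\xi$.

(ii) Let $\nu$ have mass $\bigl(1-\sqrt{1-\varepsilon(\xi)}\bigr)/2\le1/2$ at each $\xi$, and let its remaining mass be non-atomic. The shift in Proposition \ref{prop:extremal} satisfies $e_\alpha^*=\varepsilon$, and it is realized by Theorem \ref{thm:structure} (iii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sets}]
Assume that $\inf_\Theta e>0$, and take $\alpha$ with $e\le e_\alpha$. By Theorem \ref{thm:defect}, $\Theta$ has only finitely many accumulation points on $\Rh$. Let $S$ be a non-empty finite union of rays whose endpoints include all of them. Suppose that $\gamma_k\in\Theta$ and $d(\gamma_k,S)\to+\infty$. Along a subsequence, $\gamma_k$ tends to one of these points and $e_\alpha(\gamma_k)$ has a positive limit. Since two rays with the same endpoint are a bounded distance apart, this contradicts Proposition \ref{prop:atom}.

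Conversely, let $\xi_1,\dots,\xi_N$, $N\ge2$, be distinct points which include the endpoints of the given rays. Let $\nu$ be uniform on them, and let $\Gamma_{jl}$ be the geodesic from $\xi_j$ to $\xi_l$. By \eqref{eq:enu},
\[ e_\alpha(\gamma)=\frac1{N^2}\sum_{j<l}|\kappa_\gamma(\xi_j)-\kappa_\gamma(\xi_l)|^2=\frac4{N^2}\sum_{j<l}\cosh^{-2}d(\gamma,\Gamma_{jl}) . \]
By invariance, it is enough to check the last equality for the pair $(0,\infty)$, where it reads $|\gamma/\overline\gamma-1|=2\sigma/|\gamma|$. The right-hand side is bounded away from zero on $\Theta$, and we apply Theorem \ref{thm:structure} (iii).
\end{proof}

\begin{Rem}\label{rem:star}
(i) The scale model $\{i\sigma:\sigma>0\}$ is a geodesic, so holomorphic means can be fully efficient on it. The location model $\{\mu+i:\mu\in\RR\}$ is a horocycle. By Proposition \ref{prop:atom}, every sequence of holomorphic means satisfies $e(\mu+i)\to0$ as $|\mu|\to\infty$.\\
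(ii) The value in Corollary \ref{cor:N} can be guaranteed along entire rays. Let $\kappa(\xi_1),\dots,\kappa(\xi_N)$ be the $N$-th roots of unity, and let $\nu$ be uniform on the $\xi_j$. On the ray from $i$ to $\xi_j$, with $|\kappa(\gamma)|=r=\exp(-2t)$, formula \eqref{eq:enu} gives
\[ e_\alpha(\gamma)=1-\left(\frac{r-r^{N-1}}{1-r^N}\right)^2=1-\frac{\sinh^2((N-2)t)}{\sinh^2(Nt)}\ge\frac{4(N-1)}{N^2} . \]
Hence $4(N-1)/N^2$ is the exact minimax efficiency on the union of these rays.
\end{Rem}

\section{Quasi-arithmetic means}\label{sec:qam}

In this section a {\it generator} is an injective holomorphic function $f$ on $\HH$ with convex image. This covers the generators of \cite[Assumption 3.1]{AOO2}. Each $M_n^f$ is a holomorphic mean. Following the definition of the asymptotic variance in \cite[Section 3]{AOO2}, we let
\[ e_f(\gamma):=\frac{4\sigma^2|f'(\gamma)|^2}{\Var_\gamma(f(X_1))}, \]
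and $e_f:=0$ if $f(X_1)\notin L^2$. This is the efficiency of the normal limit law of $M_n^f$.

As $n\to\infty$, the function $\psi_{M_n^f}(z,w)$ of Lemma \ref{lem:shift} converges to $(f(z)-f(w))/f'(w)$. By compactness, this limit is $\psi_\alpha$ for some shift $\alpha$. The image of $f$ lies in a half-plane, so Lemma \ref{lem:poisson} shows that $e_f=e_\alpha$. By the proof of Theorem \ref{thm:structure} (ii), the efficiency $e$ of $(M_n^f)_n$ is at most $e_f$. Thus the upper bounds below hold for both notions of efficiency, while the equalities refer to $e_f$.

Let $\nu_f:=\nu_\alpha$. Since $\psi_\alpha=(z-w)-(z-w)^2/(z+\alpha)$, a comparison of the second order terms at $z=w$ gives
\begin{equation}\label{eq:SC}
\frac{f''(w)}{f'(w)}=-2\int_{\Rh}\frac{\nu_f(dx)}{w-x} .
\end{equation}
So $\nu_f$ is the measure in the Schwarz--Christoffel formula for $f$. A corner of $f(\HH)$ with interior angle $p\pi$ corresponds to an atom of mass $(1-p)/2$.

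We define
\[ \mathcal E(p):=\frac{4p^2\cos(p\pi)}{1-\cos(p\pi)},\quad 0<|p|<\frac12, \]
and we let $\mathcal E(0):=8/\pi^2$ and $\mathcal E(p):=0$ for $|p|\ge1/2$.

\begin{Thm}[power means as boundary models]\label{thm:qam}
For every generator $f$ and every $\xi\in\Rh$,
\[ e_f^*(\xi)=\mathcal E\left(1-2\nu_f(\{\xi\})\right). \]
In particular, $e_f^*(\xi)>0$ if and only if $1/4<\nu_f(\{\xi\})<3/4$, and this happens for at most three points $\xi$.
\end{Thm}

\begin{Cor}\label{cor:qam}
(i) Let $\xi_1,\dots,\xi_N\in\Rh$ be distinct. The maximum of $\min_je_f^*(\xi_j)$ over all generators is $8/\pi^2$ if $N\le2$, is $4/9$ if $N=3$, and is $0$ if $N\ge4$.\\
(ii) Every generator satisfies $\inf_{\sigma>0}e_f(i\sigma)\le8/\pi^2$, and equality holds for the geometric mean.
\end{Cor}

\begin{proof}[Proof of Theorem \ref{thm:qam}]
If $\tau$ is an automorphism of $\HH$, then the shift of $f\circ\tau^{-1}$ is $\alpha^\tau$. Hence we can assume that $\xi=0$. Let $m:=\nu_f(\{0\})$, $p:=1-2m$ and
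\[ f_\lambda(z):=\frac{f(\lambda z)-f(\lambda i)}{\lambda f'(\lambda i)},\quad\lambda>0 . \]
Then $e_f(\lambda\gamma)=e_{f_\lambda}(\gamma)$. By \eqref{eq:SC} and (b), $f_\lambda''/f_\lambda'\to(p-1)/z$ as $\lambda\to+0$. Therefore $f_\lambda$ converges locally uniformly to a function $f_0$ which is an affine image of $z^p$, or of $\log z$ if $p=0$.

We first compute $e_{f_0}$. It is zero if $|p|\ge1/2$, because then $X_1^p\notin L^2$. Let $0<|p|<1/2$ and $\theta:=\arg\gamma$. We have $E_\gamma[|X_1|^{2p}]=|\gamma|^{2p}\cos(p(2\theta-\pi))/\cos(p\pi)$; see the proof of \cite[Proposition 7.4 (iii)]{AOO2}, and use $X_1\mapsto-1/X_1$ to change the sign of $p$. Hence
\[ e_{f_0}(\gamma)=2\cos(p\pi)\,\ell(\theta)\,\ell(\pi-\theta),\qquad \ell(\theta):=\frac{p\sin\theta}{\sin(p\theta)} . \]
For $p=0$ the same formula holds with $\ell(\theta)=\sin\theta/\theta$, since $\Var_\gamma(\log X_1)=2\theta(\pi-\theta)$. In both cases $\ell\le1$ and $(\log\ell)''=(\ell^2-1)/\sin^2\theta\le0$. Therefore, for every $p$,
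\[ \max_{\gamma\in\HH}e_{f_0}(\gamma)=e_{f_0}(i)=\mathcal E(p) . \]

We show the upper bound. Let $\gamma_k\to0$ and $e_f(\gamma_k)\to\varepsilon>0$. By Proposition \ref{prop:atom}, we can assume that $\gamma_k/|\gamma_k|\to\omega\in\HH$. By lower semicontinuity of the norm, $\varepsilon\le e_{f_0}(\omega)\le\mathcal E(p)$.

We show the lower bound. We can assume that $|p|<1/2$, and we take $b$ with $\max\{m,1-m\}<b<3/4$. Let $F_\lambda:=f_\lambda\circ\kappa^{-1}=\sum_{l\ge1}a_{\lambda,l}u^l$, and let $\nu_\lambda$ be the image of $\nu_f$ under $x\mapsto\kappa(x/\lambda)$. By \eqref{eq:SC} and \eqref{eq:mobius}, $F_\lambda''/F_\lambda'=-2\int(u-\zeta)^{-1}\nu_\lambda(d\zeta)$. Since $|F_\lambda'(0)|=2$,
\[ |F_\lambda'(u)|=2\exp\left(-2\int\log|u-\zeta|\,\nu_\lambda(d\zeta)\right). \]
As $\lambda\to+0$, $\nu_\lambda$ converges weakly to $m\delta_{-1}+(1-m)\delta_1$. So for small $\lambda$, each of the two arcs $\{|\zeta\pm1|<1/2\}$ has mass at least $1-b$. Every $u\in\DD$ is at distance at least $1/2$ from one of these arcs. Hence $|F_\lambda'(u)|\le8(1-|u|)^{-2b}$, and $|F_\lambda(u)|\le C(1-|u|)^{1-2b}$, with $C$ independent of $\lambda$. Since $F_\lambda$ is injective, the area formula gives
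\[ \sum_{l\ge1}l|a_{\lambda,l}|^2r^{2l}\le\max_{|u|=r}|F_\lambda(u)|^2\le C^2(1-r)^{2-4b} . \]
By taking $r=1-1/K$ for $K\ge2$, we obtain $\sum_{K\le l<2K}|a_{\lambda,l}|^2\le C'K^{4b-3}$. As $b<3/4$, the tails of $\sum_l|a_{\lambda,l}|^2$ are uniformly small. Each coefficient converges, so $\|f_\lambda\|_i\to\|f_0\|_i$. Thus $e_f(\lambda i)\to e_{f_0}(i)=\mathcal E(p)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:qam}]
The function $1/\mathcal E(p)=(\sec(p\pi)-1)/(4p^2)$ is a power series in $p^2$ with positive coefficients, so $\mathcal E$ is non-increasing in $|p|$. In particular $\mathcal E\le8/\pi^2$. Some $\xi_j$ has mass at most $1/N$, and $\mathcal E(1/3)=4/9$, $\mathcal E(1/2)=0$. This gives the upper bounds in (i). For $N\le2$ the bound is attained by $\log\circ\,\tau$, where the automorphism $\tau$ sends the given points into $\{0,\infty\}$. For $N=3$ it is attained by a conformal map onto an equilateral triangle which sends the given points to the vertices.

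Assertion (ii) follows from $e_f^*(0)\le8/\pi^2$ and $e_{\log}(i\sigma)=8/\pi^2$.
\end{proof}

\section{Locally best unbiased estimators}\label{sec:finite}

Finally we fix the sample size and consider {\it all} unbiased estimators of $\gamma$. The following shows that, at any single parameter, nothing is lost by using only holomorphic means. Let $dt$ be the uniform probability measure on the simplex $S_n=\{t\in[0,1]^n:\sum_jt_j=1\}$. For $\alpha\in\HH$, we average the weighted versions of $C_n^{(\alpha)}$ and let
\[ B_n^{(\alpha)}(z_1,\dots,z_n):=\int_{S_n}\left(\sum_{j=1}^n\frac{t_j}{z_j+\alpha}\right)^{-1}dt-\alpha . \]

\begin{Thm}\label{thm:finite}
Let $T=T(X_1,\dots,X_n)$ be a square integrable complex-valued statistic such that $E_\gamma[T]=\gamma$ for every $\gamma\in\HH$. Then $n\ge3$ and
\[ \Var_\gamma(T)\ge\frac{4\sigma^2}{n-2},\quad\gamma\in\HH . \]
For $n\ge3$, each $B_n^{(\alpha)}$ is a square integrable holomorphic mean. Equality holds at $\gamma_0$ if and only if $T=B_n^{(\alpha)}$ almost surely, where $\alpha=-\overline{\gamma_0}$.
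\end{Thm}

By \cite[Theorem 7.2]{AOO2}, the negative power means have infinite variance for $n=2$. We now see that this is true of every unbiased estimator. For $n=3$, the same theorem shows that $C_3^{(\alpha)}$ has infinite variance, whereas its average over the weights is locally best.

\begin{proof}
By an affine change of variables, it suffices to consider the point $\gamma_0=i$. Under $P_i$, the variables $U_j=\kappa(X_j)$ are independent and uniform on the circle. We expand $T=\sum_{k\in\mathbb Z^n}c_kU^k$ in $L^2(P_i)$. Let $|k^+|$ and $|k^-|$ be the sums of the positive and of the negative parts of the entries of $k$. With $v=\kappa(\gamma)$, unbiasedness means that
\[ \sum_{k\in\mathbb Z^n}c_k\,v^{|k^+|}\,\overline v^{\,|k^-|}=\kappa^{-1}(v)=i+2i\sum_{l\ge1}v^l,\quad v\in\DD . \]
The left-hand side converges absolutely by the Cauchy--Schwarz inequality. Let $I_l$ be the set of $k$ whose entries are non-negative with sum $l$. By comparing the coefficients of $v^l\overline v^{\,0}$, we have $\sum_{k\in I_l}c_k=2i$ for $l\ge1$. Therefore
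\begin{equation}\label{eq:bha}
\Var_i(T)=\sum_{k\ne0}|c_k|^2\ge\sum_{l\ge1}\frac4{|I_l|},\qquad|I_l|=\binom{n+l-1}{l} .
\end{equation}
The last series diverges for $n\le2$. For $n\ge3$ it equals $4/(n-2)$, because $1/|I_l|=(n-1)\int_0^1x^l(1-x)^{n-2}dx$. Equality holds in \eqref{eq:bha} if and only if
\begin{equation}\label{eq:best}
T=i+2i\sum_{l\ge1}\frac1{|I_l|}\sum_{k\in I_l}U^k .
\end{equation}

On the other hand, $\kappa(z)=1-2i/(z+i)$ shows that
\[ B_n^{(i)}(z_1,\dots,z_n)=\int_{S_n}\kappa^{-1}\left(\sum_{j=1}^nt_ju_j\right)dt,\quad u_j=\kappa(z_j), \]
which is a holomorphic mean. By Dirichlet's integral, $\int_{S_n}(\sum_jt_ju_j)^ldt=|I_l|^{-1}\sum_{k\in I_l}u^k$. Hence the Taylor series of $B_n^{(i)}$ in $u$ is the series in \eqref{eq:best}. For $n\ge3$ it belongs to $H^2(\DD^n)$. So $B_n^{(i)}$ is square integrable and unbiased, and its boundary value is \eqref{eq:best}.
\end{proof}

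\end{document}
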